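# Fenchel–Rockafellar duality for unbounded operators and quasi-continuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous convex function on a Fréchet space $X$, and let $A$ be a closed densely defined operator whose domain meets $\operatorname{dom} f$. We show that the usual formula for $(f+g\circ A)^*$ holds for all $g$ satisfying the Attouch–Brézis condition if and only if $\operatorname{dom} f+D(A)=X$. We then determine the functions $f$ for which Fenchel–Rockafellar duality holds with every such $A$ and $g$. If $X$ is separable, or is a weakly Lindelöf determined Banach space (for example a reflexive one), they are exactly the quasi-continuous functions of Joly and Laurent. In general they are the functions whose domain is quasi-continuous in every separable quotient.

## 1. Introduction

Let $X,Y$ be Fréchet spaces, let $f,g$ be proper lower semicontinuous convex functions on them, and let $A:D(A)\subset X\to Y$ be a closed densely defined linear operator. The Fenchel–Rockafellar formula then reads

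$$\inf\{f(x)+g(Ax)\mid x\in D(A)\}=\max\{-f^*(A^*y^*)-g^*(-y^*)\mid y^*\in D(A^*)\}.\tag{1}$$

For continuous $A$ it holds under the Attouch–Brézis type condition

$$0\in{}^{ic}\big(A(\operatorname{dom} f\cap D(A))-\operatorname{dom} g\big),\tag{2}$$

which means that the cone generated by this set is a closed linear subspace (see [1, 20]).

Rockafellar [16, p. 50] suggested that, in reflexive Banach spaces, the core version of (2) suffices for unbounded $A$ too. Zălinescu [20, Section 6] refuted this with $g=0$ and a function $f$ whose domain is a line. A footnote there, due to the referee, observes that the construction works for every unbounded $A$. On the other hand, no difficulty arises for $f=0$ [20, Theorem 9]. So the operator cannot save the statement, but the function can. We ask: *for which $f$ is Rockafellar's statement true?*

For a given $A$, Theorem 4 shows that the conjugate form of (1) holds for all $g$ satisfying (2) exactly when $\operatorname{dom} f+D(A)=X$ (assuming that $\operatorname{dom} f$ meets $D(A)$). For all $A$ at once, Theorem 8 reduces the question to the separable quotients of $X$. In separable Fréchet spaces and in weakly Lindelöf determined (WLD) Banach spaces, which include Rockafellar's reflexive setting, the answer is that $f$ must be quasi-continuous (Theorem 9). This notion appears in [12, 14, 20] as part of a sufficient condition for duality; here it is also necessary. Among Banach spaces with a projectional skeleton, this answer is correct only for the WLD ones (Theorem 11).

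## 2. Interiority notions and dense subspaces

Throughout, $X,Y,Z$ are real Fréchet spaces. We use the following notation.

- $\Gamma(X)$ is the class of proper lower semicontinuous convex functions on $X$, and $I_S$ is the indicator function of $S$.
- $\mathscr V_X$ is the class of closed absolutely convex neighborhoods of $0$, and $U_X$ is the closed unit ball when $X$ is a Banach space.
- For $S\subset X$, $S^i$ is the core, $\operatorname{cone}S=[0,\infty)\cdot S$, and $S^\circ=\{x^*\in X^*\mid x^*\le1\text{ on }S\}$.
- $\mathscr C(X,Y)$ is the class of closed densely defined linear operators. Recall that $y^*\in D(A^*)$ means that $y^*\circ A$ is continuous for the topology of $X$.

A *Fréchet subspace* of $X$ is a linear subspace $R$ with a Fréchet topology for which the inclusion $R\to X$ is continuous. The main example is $D(A)$ with the graph topology.

A convex set is *quasi-continuous* if its affine hull is closed and of finite codimension, and the set has nonempty interior in that hull. A convex function is *quasi-continuous* if its domain is so and its restriction to $\operatorname{aff}(\operatorname{dom} f)$ is continuous on this relative interior. For $f\in\Gamma(X)$ the continuity is automatic.

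Given $f\in\Gamma(X)$ and $x_0\in\operatorname{dom} f$, we always put

$$C=\{x\mid f(x)\le f(x_0)+1\}-x_0 .$$

This closed convex set contains $0$, and convexity gives

$$x-x_0\in\max\{1,f(x)-f(x_0)\}\,C\qquad(x\in\operatorname{dom} f).\tag{3}$$

In particular $\operatorname{cone}C=\operatorname{cone}(\operatorname{dom} f-x_0)$.

We use Ursescu's theorem [19]: *if $\mathcal R:X\rightrightarrows Z$ has closed convex graph and $z\in\mathcal R(x)\cap(\mathcal R(X))^i$, then $\mathcal R(x+U)$ is a neighborhood of $z$ for every $U\in\mathscr V_X$.*

**PROPOSITION 1.** *(a) If $E\subset Z$ is a quasi-continuous convex set and $S$ is a dense linear subspace of $Z$, then $E+S=Z$.*

*(b) Let $f\in\Gamma(X)$, $x_0\in\operatorname{dom} f$ and $Q\in\mathscr L(X,Z)$. If $\operatorname{cone}Q(C)+\operatorname{span}K=Z$ for some compact set $K$, then $Q(\operatorname{dom} f)$ is quasi-continuous.*

PROOF. (a) Being dense, $S$ contains a finite-dimensional complement $F$ of the space parallel to $\operatorname{aff}E$. Then $E+F$ has nonempty interior, and so $E+S=E+F+S=Z$.

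(b) We first replace $\operatorname{span}K$ by a finite-dimensional space. A compact subset of a Fréchet space lies in the closed absolutely convex hull of a null sequence $(z_n)$. So we may assume that $K$ is this hull, which is compact.

The set $Q(C)+\frac12K$ is absorbing. Ursescu's theorem, applied to $x\mapsto Qx+\frac12K$ $(x\in C)$, shows that $Q(C\cap U)+\frac12K$ is a neighborhood of $0$ for every $U\in\mathscr V_X$. Hence there are $N$ and $c_n^\pm\in C$ $(n>N)$ with $c_n^\pm\to0$ and $\pm z_n\in Qc_n^\pm+\frac12K$.

Let $C_0\subset C$ be the closed convex hull of the points $c_n^\pm$, which is compact and contains $0$. Let $P$ be the absolutely convex hull of $z_1,\dots,z_N$. The compact convex set $Q(C_0)+P+\frac12K$ contains all $\pm z_n$, hence contains $K$. Comparing support functions, we get $\frac12K\subset Q(C_0)+P$. Therefore

$$\operatorname{cone}B+F=Z,\qquad\text{where } B=Q(C),\quad F=\operatorname{span}P.$$

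Now let $L=\operatorname{span}B=\operatorname{cone}(B-B)$, which has finite codimension. Choose a basis $(a_i-b_i)_{i\le m}$ of $F\cap L$ with $a_i,b_i\in B$, and put $e=(2m+1)^{-1}\sum_i(a_i+b_i)$. Each $z\in L$ has the form $\lambda b+\sum_it_i(a_i-b_i)$ with $\lambda\ge0$ and $b\in B$. For small $s>0$, the point $e+sz$ is thus a combination of $b,a_i,b_i$ with nonnegative coefficients of sum at most $1$. Hence $e+sz\in B$.

Let $F_0$ be an algebraic complement of $L$, and let $P_0\in\mathscr V_{F_0}$ be compact. Then $e\in(B+P_0)^i$, so $B+P_0$ is a neighborhood of $e$ by Ursescu's theorem. The projection onto $F_0$ along $L$ is bounded on this neighborhood, so $L$ is closed. Since $(B+P_0)\cap L=B$, the point $e$ is interior to $B$ in $L$. We conclude because $B\subset Q(\operatorname{dom} f)-Qx_0\subset L$. ∎

**PROPOSITION 2.** *Let $f\in\Gamma(X)$, $x_0\in\operatorname{dom} f$, and let $R$ be a dense Fréchet subspace of $X$. The following are equivalent:*

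(i) $\operatorname{dom} f+R=X$;

(ii) $\operatorname{cone}C+R+F=X$ *for some finite-dimensional subspace $F$;*

(iii) *the set $C^\circ\cap W^\circ\subset X^*$ is equicontinuous for every $W\in\mathscr V_R$.*

PROOF. (i) ⇒ (iii) By (3), $X=\operatorname{cone}C+\operatorname{cone}W$. So $C^\circ\cap W^\circ$ is pointwise bounded, and the Banach–Steinhaus theorem applies.

(iii) ⇒ (ii) Let $(W_n)\subset\mathscr V_R$ be a decreasing base. By the bipolar theorem there is a decreasing base $(V_n)\subset\mathscr V_X$ with $V_n\subset\overline{C+W_n}$. Given $z_1\in V_1$, choose recursively $c_n\in C$ and $w_n\in W_n$ such that $z_{n+1}=2(z_n-c_n-w_n)\in V_{n+1}$. Then

$$\tfrac12z_1=\sum_{k\le n}2^{-k}c_k+\sum_{k\le n}2^{-k}w_k+2^{-n-1}z_{n+1}.$$

The second sum converges in $R$ and the last term tends to $0$. So the first sum converges, and its limit lies in $C$. Thus $\frac12V_1\subset C+R$, and (ii) holds with $F=\{0\}$.

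(ii) ⇒ (i) Apply Proposition 1(b) to the function $(x,r)\mapsto f(x)$ on $X\times R$ and to $Q(x,r)=x+r$. It shows that $\operatorname{dom} f+R$ is quasi-continuous. By Proposition 1(a), $\operatorname{dom} f+R=\operatorname{dom} f+R+R=X$. ∎

To a sequence $(x_n^*)\subset X^*$ we associate the closed operator

$$Ax=(\langle x,x_n^*\rangle)_{n\ge1},\qquad D(A)=\{x\in X\mid(\langle x,x_n^*\rangle)_{n\ge1}\in\ell^2\}.\tag{4}$$

**PROPOSITION 3.** *Let $f\in\Gamma(X)$ and $x_0\in\operatorname{dom} f$.*

*(a) If $(x_n^*)\subset C^\circ$ is not equicontinuous, then the operator (4) satisfies $\operatorname{dom} f+D(A)\ne X$.*

*(b) If $R$ is a dense Fréchet subspace with $\operatorname{dom} f+R\ne X$, then there is such a sequence for which $R\subset D(A)$ and $X/\ker A$ is separable.*

PROOF. (a) We have $\sup_n\langle z,x_n^*\rangle<\infty$ for every $z\in\operatorname{dom} f-x_0+D(A)$. By the Banach–Steinhaus theorem this set is not $X$.

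(b) Choose $W\in\mathscr V_R$ such that $G=C^\circ\cap W^\circ$ is not equicontinuous. The set $G$ is convex, contains $0$, and is pointwise bounded on $R$. For every closed subspace $X_0$ of finite codimension and every $V\in\mathscr V_X$,

$$\sup\{\langle x,x^*\rangle\mid x\in V\cap X_0\cap R,\ x^*\in G\}=\infty .\tag{5}$$

Indeed, $R$ contains a finite-dimensional complement of $X_0$, on which $G$ is equicontinuous. If (5) failed, $G$ would be uniformly bounded on $V'\cap R$ for some open neighborhood $V'$ of $0$ in $X$, and hence on $V'$ by density.

Let $(V_n)\subset\mathscr V_X$ be a decreasing base, and suppose that $x_k\in R$ and $x_k^*\in G$ have been chosen for $k<n$. Take $\varepsilon_n\in(0,2^{-n}]$ such that $|\langle x_k,x^*\rangle|\le4^{-n}$ for all $k<n$ and $x^*\in\varepsilon_nG$. By (5) there are

$$x_n\in 2^{-n}V_n\cap R\cap\bigcap_{k<n}\ker x_k^*,\qquad x_n^*\in\varepsilon_nG,\qquad\text{with }\ \langle x_n,x_n^*\rangle=1 .$$

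Since $x_n\to0$, the sequence $(x_n^*)$ is not equicontinuous. Since $\varepsilon_n\le2^{-n}$, we have $R\subset D(A)$.

The matrix $(\langle x_k,x_n^*\rangle)_{n,k}$ differs from the identity by an operator on $\ell^\infty$ of norm at most $\sup_n(n-1)4^{-n}<1$, so it is invertible. Hence for each $x\in R$ there is $(a_k)\in\ell^\infty$ with $x-\sum_ka_kx_k\in\ker A$; the series converges because $x_k\in2^{-k}V_k$. As $R$ is dense, the images of the $x_k$ span a dense subspace of $X/\ker A$. ∎

**REMARK 1.** For closed convex sets in Banach spaces and $Q=\mathrm{Id}$, Proposition 1(b) is essentially the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [3]. The series in Proposition 2 is the usual one from open mapping theorems. The triangular construction in Proposition 3 adapts the method of Johnson and Rosenthal [11] and Śliwa [18] for producing separable quotients.

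## 3. Fenchel–Rockafellar duality for a given operator

We put $g\circ A=\infty$ outside $D(A)$. Besides (1), we consider the formula

$$\forall x^*\in X^*:\quad(f+g\circ A)^*(x^*)=\min\{f^*(x^*-A^*y^*)+g^*(y^*)\mid y^*\in D(A^*)\}.\tag{6}$$

Taking $x^*=0$ in (6) gives (1). Splitting the Young–Fenchel inequality in the usual way, (6) also gives, for $x\in\operatorname{dom}(f+g\circ A)$ and $\varepsilon\ge0$,

$$\partial_\varepsilon(f+g\circ A)(x)=\bigcup_{\varepsilon_1,\varepsilon_2\ge0,\ \varepsilon_1+\varepsilon_2=\varepsilon}\big(\partial_{\varepsilon_1}f(x)+A^*(\partial_{\varepsilon_2}g(Ax)\cap D(A^*))\big).\tag{7}$$

We use the following known result [20, Theorem 8(vii)]: *if $A\in\mathscr L(X,Y)$, $f\in\Gamma(X)$ and $g\in\Gamma(Y)$ satisfy (2), then (6) holds.*

**THEOREM 4.** *Let $f\in\Gamma(X)$ and $A\in\mathscr C(X,Y)$ satisfy $\operatorname{dom} f\cap D(A)\ne\emptyset$. The following are equivalent:*

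(i) $\operatorname{dom} f+D(A)=X$;

(ii) *(6) holds for every $g\in\Gamma(Y)$ satisfying (2);*

(iii) *(6), with $\inf$ in place of $\min$, holds for every continuous linear $g$;*

(iv) *whenever $x^*\in X^*$, $y^*\in Y^*$ and $f-x^*+y^*\circ A$ is bounded below on $D(A)$, one has $y^*\in D(A^*)$.*

PROOF. Let $R$ be $D(A)$ with the graph topology, let $j:R\to X$ be the inclusion, and put $h=f\circ j\in\Gamma(R)$. The adjoint $j^*$ is injective because $R$ is dense.

(i) ⇒ (ii) Since $R-\operatorname{dom} f=X$, the known result applies to $j$ and the functions $0$ and $f$. It gives

$$h^*(j^*u^*)=f^*(u^*)\quad(u^*\in X^*),\qquad h^*=\infty\ \text{ outside } j^*(X^*).$$

By (2), it also applies to $A\in\mathscr L(R,Y)$, $h$ and $g$. It gives

$$(f+g\circ A)^*(x^*)=\min\{h^*(j^*x^*-y^*\circ A)+g^*(y^*)\mid y^*\in Y^*\}.$$

The terms with $y^*\notin D(A^*)$ are infinite, and the others are those of (6).

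(ii) ⇒ (iii) A finite $g$ satisfies (2).

(iii) ⇒ (iv) Take $g=y^*$, so that $g^*=I_{\{y^*\}}$. The left side of (6) is finite at $x^*$, which forces $y^*\in D(A^*)$.

(iv) ⇒ (i) By the Hahn–Banach theorem on the graph of $A$, every element of $R^*$ has the form $j^*x^*-y^*\circ A$. So (iv) says that $\operatorname{dom}h^*\subset j^*(X^*)$. Neither (i) nor (iv) changes if we subtract a continuous affine minorant from $f$, so we assume $f\ge0$.

Fix $x_0\in\operatorname{dom} f\cap R$ and $W\in\mathscr V_R$, and consider

$$H=\{\varphi\in R^*\mid\varphi\le1\text{ on }(C\cap R)\cup W\}.$$

This set is convex and weak$^*$ compact. By (3), $\varphi(x-x_0)\le1+f(x)$ for $\varphi\in H$ and $x\in\operatorname{dom}h$. Therefore

$$H\subset\operatorname{dom}h^*\subset j^*(X^*)=\bigcup_nj^*(V_n^\circ),$$

where $(V_n)\subset\mathscr V_X$ is a base. Each $j^*(V_n^\circ)$ is weak$^*$ compact. By Baire's theorem, some $H\cap j^*(V_n^\circ)$ has an interior point $j^*u^*$ relative to $H$. As $H$ is convex and weak$^*$ bounded, there is $t\in(0,1)$ with

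$$(1-t)j^*u^*+tH\subset j^*(V_n^\circ).$$

Now $j^*(C^\circ\cap W^\circ)\subset H$ and $j^*$ is injective, so $(1-t)u^*+t(C^\circ\cap W^\circ)\subset V_n^\circ$. Thus $C^\circ\cap W^\circ$ is equicontinuous, and Proposition 2 gives (i). ∎

**REMARK 2.** By Proposition 2, condition (i) is the interiority condition $0\in{}^{ic}(\operatorname{dom} f-D(A))$. It fails whenever $D(A)\ne X$ and $\operatorname{dom} f$ is finite-dimensional, as in the counterexample of [20].

The case $f=0$ of (i) ⇒ (ii) is treated in [16, Theorem 19], [10], [2] and [20, Theorem 9], and the general case of this implication is routine. The point of the theorem is the converse, whose Baire argument is the one behind Grothendieck's factorization theorem. For a fixed pair of functions, exact conjugate formulae are characterized in [4, 5] by the weak$^*$ closedness of a sum of epigraphs of conjugates. Condition (i) involves only the two domains.

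**COROLLARY 5.** *In Theorem 4, assume that the inclusion of $D(A)$, with the graph topology, into $X$ is compact. Then (i)–(iv) hold if and only if $f$ is quasi-continuous.*

PROOF. We have $D(A)\subset\operatorname{span}K$ for a compact set $K$. Apply Proposition 1 with $Q=\mathrm{Id}$. ∎

Denote by $p(f,g,A)$ the infimum in (1), and by $d(f,g,A)$ the supremum of the expression on its right side. The failure found in Theorem 4(iv) has $d=-\infty$ after a linear perturbation of $f$. The next two results exhibit other kinds of failure.

**PROPOSITION 6.** *Let $f,A$ be as in Theorem 4, with $A$ injective and of closed range, and suppose that $\operatorname{dom} f+D(A)\ne X$. For every $\gamma>0$ there is a function $g$, the maximum of two continuous affine functions, such that $p(f,g,A)$ and $d(f,g,A)$ are finite and differ by exactly $\gamma$.*

PROOF. Now $A$ is an isomorphism of $R=D(A)$ onto its range, so every element of $R^*$ has the form $y^*\circ A$. Since Theorem 4(iv) fails, there are $y_0^*\notin D(A^*)$ and $\alpha\in\mathbf R$ with $f+y_0^*\circ A\ge\alpha$ on $R$.

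Take $x_0\in\operatorname{dom} f\cap R$ and $x_1^*\in-\partial_\gamma f(x_0)$. Choose $y_1^*\in D(A^*)$ with $A^*y_1^*=x_1^*$, and put $g_s=\max\{y_1^*,\,y_0^*+s\}$ for $s\in\mathbf R$. The domain of $g_s^*$ is the segment $[y_1^*,y_0^*]$, which meets $D(A^*)$ only at $y_1^*$, and $g_s^*(y_1^*)=0$. So $d(f,g_s,A)=\beta:=-f^*(-x_1^*)\in\mathbf R$ for all $s$.

The function $s\mapsto p(f,g_s,A)$ is finite, $1$-Lipschitz and at least $\alpha+s$. For $s$ sufficiently negative it is at most $f(x_0)+\langle x_0,x_1^*\rangle\le\beta+\gamma$. Hence it takes the value $\beta+\gamma$. ∎

For example, Corollary 5 and Proposition 6 apply to the gradient on $H_0^1(\Omega)\subset L^2(\Omega)$, with $\Omega$ bounded and open. Every gap $\gamma>0$ occurs there when $f$ is the indicator function of the positive cone.

**PROPOSITION 7.** *Let $f\in\Gamma(X)$ and $A\in\mathscr C(X,Y)$ satisfy $\operatorname{dom} f+D(A)\ne X$. Let $a\in\operatorname{dom} f\cap D(A)$ and $b\in\operatorname{dom} f\setminus\mathbf Ra$. There is an automorphism $T$ of $X$, a rank-one perturbation of the identity, such that $S=D(AT)$ contains $a$ and*

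$$\inf_S(f-x^*)>\inf_X(f-x^*)\quad\text{for some }x^*\in X^*.$$

*If $\partial f(a)\ne\emptyset$, then also $\partial(f+I_S)(a)\ne\partial f(a)$.*

PROOF. By Proposition 2 there is $v\notin\operatorname{cone}(\operatorname{dom} f-a)+D(A)$. As $a\in D(A)$, we have $tv\notin\operatorname{dom} f+D(A)$ for all $t>0$. Choose $u^*\in X^*$ with $\langle a,u^*\rangle=0$ and $\langle b,u^*\rangle=1$, and multiply $v$ by a positive number so that $\langle v,u^*\rangle\ne1$.

Then $Tx=x-\langle x,u^*\rangle v$ is an automorphism fixing $a$. For $x\in S\cap\operatorname{dom} f$ we have $\langle x,u^*\rangle v=x-Tx\in\operatorname{dom} f+D(A)$, and so $\langle x,u^*\rangle\le0$.

Take $x_0^*\in\operatorname{dom} f^*$ and $x^*=x_0^*+tu^*$ with $t>0$. Then

$$\inf_S(f-x^*)\ge-f^*(x_0^*),\qquad\inf_X(f-x^*)\le f(b)-\langle b,x_0^*\rangle-t,$$

which gives the first assertion for large $t$. If $x_0^*\in\partial f(a)$, then $x^*\in\partial(f+I_S)(a)$ for all $t>0$. Testing at $b$ shows that $x^*\notin\partial f(a)$ for large $t$. ∎

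## 4. Fenchel–Rockafellar duality for all operators

We call $f\in\Gamma(X)$ *universal* if (1) holds for every Fréchet space $Y$, every $A\in\mathscr C(X,Y)$ and every $g\in\Gamma(Y)$ satisfying (2).

**THEOREM 8.** *For $f\in\Gamma(X)$ the following are equivalent:*

(i) *$f$ is universal;*

(ii) *$p(f,g,A)=d(f,g,A)$ for every continuous linear $g$ on $\ell^2$ and every $A\in\mathscr C(X,\ell^2)$ whose domain meets $\operatorname{dom} f$;*

(iii) *$\operatorname{dom} f+R=X$ for every dense Fréchet subspace $R$;*

(iv) *$Q(\operatorname{dom} f)$ is quasi-continuous for every continuous linear surjection $Q$ of $X$ onto a separable Fréchet space.*

*These conditions imply (6) and (7) whenever (2) holds. If $\operatorname{dom} f$ is not contained in a line through the origin, they are equivalent to*

(v) *$\inf_{D(A)}(f-x^*)=\inf_X(f-x^*)$ for all $x^*\in X^*$ and all $A$ as in (ii).*

*If, in addition, $\operatorname{dom}\partial f\ne\emptyset$ (which is automatic in Banach spaces), they are also equivalent to*

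(vi) *$\partial(f+I_{D(A)})(x)=\partial f(x)$ for all $A$ as in (ii) and all $x\in\operatorname{dom} f\cap D(A)$.*

PROOF. By Theorem 4, (iii) implies (6) and (7) under (2). Hence it implies (i) and, taking $g=0$, also (v) and (vi). Clearly (i) ⇒ (ii).

(iii) ⇒ (iv) Let $Q:X\to Z$ be as in (iv). As $Z$ is separable, it contains a null sequence with dense span. Let $K$ be its closed absolutely convex hull, and let $Z_K$ be the Banach space $\operatorname{span}K$ with unit ball $K$.

The subspace $R=Q^{-1}(Z_K)$ is dense because $Q$ is open. It is a Fréchet subspace when identified with $\{(x,z)\in X\times Z_K\mid Qx=z\}$. By (iii), $Q(\operatorname{dom} f)+\operatorname{span}K=Z$, and Proposition 1(b) applies.

It remains to show that the other conditions fail when (iii) does. Let $\operatorname{dom} f+R\ne X$ and fix any $a\in\operatorname{dom} f$. By Proposition 2 we may replace $R$ by $R+\mathbf Ra$. Proposition 3 then gives $A_0\in\mathscr C(X,\ell^2)$ such that

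$$a\in D(A_0),\qquad\operatorname{dom} f+D(A_0)\ne X,\qquad X/\ker A_0\text{ is separable}.$$

Let $Q:X\to X/\ker A_0$ be the quotient map. If $Q(\operatorname{dom} f)$ were quasi-continuous, Proposition 1(a) would give $Q(\operatorname{dom} f)+Q(D(A_0))=Q(X)$. This is impossible, since $\ker Q\subset D(A_0)$. So (iv) fails.

By Theorem 4 there are $x^*\in X^*$ and $y^*\notin D(A_0^*)$ such that $f-x^*+y^*\circ A_0$ is bounded below on $D(A_0)$. Put

$$Ax=(\langle x,x^*\rangle,A_0x)\in\mathbf R\times\ell^2\cong\ell^2,\qquad g(t,y)=-t+\langle y,y^*\rangle .$$

Then $p(f,g,A)$ is finite, while $g\notin D(A^*)$ and so $d(f,g,A)=-\infty$. Thus (ii) fails.

Finally, if $\operatorname{dom} f$ lies in no line through the origin, Proposition 7 applied to $A_0$ shows that (v) fails. Choosing $a\in\operatorname{dom}\partial f$, it shows that (vi) fails. ∎

**REMARK 3.** If $f$ is not universal, Proposition 6 applies to $x\mapsto(x,A_0x)$. So every finite positive duality gap occurs with $Y=X\times\ell^2$.

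Conditions (v) and (vi) concern only $g=0$. The restriction on $\operatorname{dom} f$ cannot be omitted, as $f=I_{\{0\}}$ on $\ell^2$ shows. For the indicator function of a closed convex set, (v) says that $D(A)$ meets the set densely. Density of such intersections in concrete function spaces, and its role in duality, is studied in [9].

A Banach space is WLD if it satisfies the hypothesis of the next theorem (see [13, Section 2]). All weakly compactly generated spaces, in particular all reflexive ones, are WLD. Every separable Fréchet space also satisfies the hypothesis.

**THEOREM 9.** *Suppose that $X$ contains a set $M$ with dense span such that $\{m\in M\mid\langle m,x^*\rangle\ne0\}$ is countable for each $x^*\in X^*$. Then $f\in\Gamma(X)$ is universal if and only if it is quasi-continuous. The "if" part holds in every Fréchet space.*

PROOF. The "if" part follows from Proposition 1(a) and Theorem 8.

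Suppose that $f$ is not quasi-continuous. Fix $x_0\in\operatorname{dom} f$ and a decreasing base $(V_n)\subset\mathscr V_X$. By Proposition 1(b), for every compact convex $K\ni0$ the closed convex set $C+K$ is not a neighborhood of $0$. Its polar is therefore contained in no $V_n^\circ$.

We choose functionals $x_n^*$ recursively, and enumerate the support $\{m\in M\mid\langle m,x_n^*\rangle\ne0\}$ of each one as soon as it is chosen. Let $M_n$ be the finite set consisting of the first $n$ elements of each of the supports of $x_1^*,\dots,x_{n-1}^*$. Let $K_n$ be the absolutely convex hull of $M_n\cup\{0\}$, and take

$$x_n^*\in(C+2^nK_n)^\circ\setminus V_n^\circ .$$

The sequence lies in $C^\circ$ and is not equicontinuous. Each $m\in M$ is either annihilated by all $x_n^*$ or belongs to $M_n$ for all large $n$. In both cases $|\langle m,x_n^*\rangle|\le2^{-n}$ eventually. So the operator (4) is densely defined. By Proposition 3(a) and Theorem 8, $f$ is not universal. ∎

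The counterexamples supplied by Theorem 8(ii) have $Y=\ell^2$ and $g$ finite. So Theorem 9 also settles the statement in its original form, with reflexive spaces and the core condition. In Hilbert space, any single unbounded operator, suitably rotated, detects every function that is not quasi-continuous.

**PROPOSITION 10.** *Let $X$ be a Hilbert space, $Y$ a Banach space and $A\in\mathscr C(X,Y)$ with $D(A)\ne X$. If $f\in\Gamma(X)$ is not quasi-continuous, there is an orthogonal operator $O$ such that $D(AO)$ meets $\operatorname{dom} f$ and $\operatorname{dom} f+D(AO)\ne X$. Thus conditions (i)–(iv) of Theorem 4 fail for $f$ and $AO$.*

PROOF. Fix $x_0\in\operatorname{dom} f$. For a finite-dimensional subspace $F$, the closed convex set $(C\cap U_X)+F$ is not a neighborhood of $0$, by Proposition 1(b). Separating it from points near $0$, we find unit vectors $u\perp F$ with $\sup_{C\cap U_X}\langle\cdot,u\rangle$ arbitrarily small. So there is an orthonormal sequence $u_n\perp x_0$ with $\langle\cdot,u_n\rangle\le4^{-n}$ on $C\cap U_X$.

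Let $W=\{x\in D(A)\mid\|x\|+\|Ax\|\le1\}$. The set $\overline W$ is not quasi-continuous. Otherwise, being symmetric with dense span, it would be a neighborhood of $0$, and Proposition 2 for $I_{\{0\}}$ would give $D(A)=X$. Fix a unit vector $e_0\in D(A)$. The preceding argument, applied to $I_{\overline W}$, gives an orthonormal sequence $e_n\perp e_0$ with $\langle\cdot,e_n\rangle\le4^{-n}$ on $W$.

Choose $O$ with $Ox_0=\|x_0\|e_0$ and $Ou_{2n}=e_{2n}$ for $n\ge1$. This is possible because the two orthogonal complements have the same Hilbert dimension as $X$. Then $x_0\in D(AO)$, and every $z\in\operatorname{dom} f-x_0+D(AO)$ satisfies $\sup_n16^n\langle z,u_{2n}\rangle<\infty$. The vector $\sum_n2^{-n}u_{2n}$ does not. ∎

**REMARK 4.** Proposition 10 is in the spirit of von Neumann's theorem on rotating the domain of an unbounded operator (see [8]). The construction in Theorem 9 is related to Śliwa's strongly normal sequences in weakly compactly generated spaces [18].

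For $f=I_{\{0\}}$ on a Banach space, (iii) ⇔ (iv) in Theorem 8 is the known equivalence between having a proper dense operator range and having an infinite-dimensional separable quotient (see [17, 7]). Whether every infinite-dimensional Banach space has such a quotient was recently announced to be independent of ZFC, relative to a measurable cardinal [15]. The next section shows, within ZFC, that Theorem 9 fails even in some spaces with many separable quotients.

## 5. Spaces with a projectional skeleton

A *projectional skeleton* in a Banach space $X$ is a family $(P_s)$ of bounded projections with separable ranges, indexed by a directed set, such that:

- $X=\bigcup_sP_sX$;
- $P_s=P_sP_t=P_tP_s$ for $s\le t$;
- every increasing sequence $(s_n)$ has a supremum $t$, and $P_tX=\overline{\bigcup_nP_{s_n}X}$.

We use three facts from Kubiś [13, Sections 4 and 5]. One may assume that $\sup_s\|P_s\|<\infty$. In the last condition one then has $P_{s_n}x\to P_tx$ for all $x$. Finally, $X$ is WLD if $X^*=\bigcup_sP_s^*X^*$.

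**THEOREM 11.** *Let $X$ be a Banach space with a projectional skeleton. Every universal function on $X$ is quasi-continuous if and only if $X$ is WLD. If $X$ is not WLD, there is a closed convex cone $K$ with $K-K=X$ and $\operatorname{int}K=\emptyset$ such that $I_K$ is universal.*

PROOF. By Theorem 9, only the last assertion needs proof. Take $x^*\notin\bigcup_sP_s^*X^*$.

We construct increasing indices $s_\alpha$ $(\alpha<\omega_1)$, taking suprema at limit ordinals, and write $P_\alpha=P_{s_\alpha}$. Since $x^*\ne P_\alpha^*x^*$, there is $u_\alpha\in\ker P_\alpha$ with $\langle u_\alpha,x^*\rangle=1$. Choose $s_{\alpha+1}>s_\alpha$ such that $u_\alpha\in P_{\alpha+1}X$.

For each $x$, the real function $\alpha\mapsto\langle P_\alpha x,x^*\rangle$ is continuous on $[0,\omega_1)$, hence eventually constant. Its final value defines a functional $w^*\in X^*$. The functionals $x_\beta^*=w^*-P_\beta^*x^*$ are uniformly bounded, and for each $x$ we have $\langle x,x_\beta^*\rangle=0$ eventually. Moreover

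$$\langle u_\alpha,x_\beta^*\rangle=1\quad(\beta\le\alpha),\qquad\langle u_\alpha,x_\beta^*\rangle=0\quad(\beta>\alpha).$$

Put $K=\{x\mid\langle x,x_\beta^*\rangle\ge0\text{ for all }\beta<\omega_1\}$. Given $x$, choose $\alpha$ with $\langle x,x_\alpha^*\rangle=0$. Then $x-tu_\alpha\notin K$ for all $t>0$, so $\operatorname{int}K=\emptyset$.

If $S$ is a separable closed subspace, there is $\alpha$ such that $x_\beta^*$ vanishes on $S$ for all $\beta>\alpha$. With $\delta=1/\sup_\beta\|x_\beta^*\|$ we obtain

$$u_\alpha+\delta U_S\subset K.\tag{8}$$

Applying this to one-dimensional $S$ gives $K-K=X$. In particular, $K$ is not quasi-continuous.

Let $Q$ be a continuous linear surjection of $X$ onto a separable Fréchet space $Z$, necessarily a Banach space. Choose a countable subset of $U_X$ whose image is dense in $Q(U_X)$, and let $S$ be its closed span. Then $\overline{Q(U_S)}$ is a neighborhood of $0$, and hence so is $Q(U_S)$, by the usual open mapping argument. By (8), $Q(K)$ has nonempty interior. So $I_K$ is universal by Theorem 8(iv). ∎

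**REMARK 5.** The theorem applies to $\ell^1(\omega_1)$ and to the Asplund space $C[0,\omega_1]$, which have projectional skeletons and are not WLD. The cone $K$ is modelled on the positive cone of $C_0[0,\omega_1)$. A similar difference between sequences and nets separates sequential normal compactness from compact epi-Lipschitzness; see Fabian and Mordukhovich [6].

## References

[1] H. Attouch and H. Brézis, "Duality for the sum of convex functions in general Banach spaces", in *Aspects of Mathematics and its Applications* (North-Holland, Amsterdam, 1986) 125–133.

[2] D. Azé, "Duality for the sum of convex functions in general normed spaces", *Arch. Math.* **62** (1994) 554–561.

[3] J. Borwein, Y. Lucet and B. Mordukhovich, "Compactly epi-Lipschitzian convex sets and functions in normed spaces", *J. Convex Anal.* **7** (2000) 375–393.

[4] R. I. Boţ and G. Wanka, "A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces", *Nonlinear Anal.* **64** (2006) 2787–2804.

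[5] R. S. Burachik and V. Jeyakumar, "A dual condition for the convex subdifferential sum formula with applications", *J. Convex Anal.* **12** (2005) 279–290.

[6] M. Fabian and B. S. Mordukhovich, "Sequential normal compactness versus topological normal compactness in variational analysis", *Nonlinear Anal.* **54** (2003) 1057–1067.

[7] J. C. Ferrando, J. Kąkol, M. López-Pellicer and W. Śliwa, "On the separable quotient problem for Banach spaces", arXiv:1709.09646.

[8] P. A. Fillmore and J. P. Williams, "On operator ranges", *Adv. Math.* **7** (1971) 254–281.

[9] M. Hintermüller, C. N. Rautenberg and S. Rösel, "Density of convex intersections and applications", *Proc. R. Soc. A* **473** (2017) 20160919.

[10] J.-B. Hiriart-Urruty, "ε-subdifferential calculus", in *Convex Analysis and Optimization*, Research Notes in Mathematics **57** (Pitman, 1982) 43–92.

[11] W. B. Johnson and H. P. Rosenthal, "On $w^*$-basic sequences and their applications to the study of Banach spaces", *Studia Math.* **43** (1972) 77–92.

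[12] J.-L. Joly and P.-J. Laurent, "Stability and duality in convex minimization problems", *R.I.R.O.* **R-2** (1971) 3–42.

[13] W. Kubiś, "Banach spaces with projectional skeletons", *J. Math. Anal. Appl.* **350** (2009) 758–776; arXiv:0802.1109.

[14] M. Moussaoui and M. Volle, "Quasicontinuity and united functions in convex duality theory", *Commun. Appl. Nonlinear Anal.* **4** (1997).

[15] OpenAI, "Relative independence of the separable quotient problem", preprint, 2026, github.com/openai/math.

[16] R. T. Rockafellar, *Conjugate Duality and Optimization* (SIAM, Philadelphia, 1974).

[17] S. A. Saxon and A. Wilansky, "The equivalence of some Banach space problems", *Colloq. Math.* **37** (1977) 217–226.

[18] W. Śliwa, "The separable quotient problem and the strongly normal sequences", *J. Math. Soc. Japan* **64** (2012) 387–397.

[19] C. Ursescu, "Multifunctions with convex closed graph", *Czechoslovak Math. J.* **25** (1975) 438–441.

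[20] C. Zălinescu, "A comparison of constraint qualifications in infinite-dimensional convex programming revisited", *J. Austral. Math. Soc. Ser. B* **40** (1999) 353–378.
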